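\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Price of Safety in Convex Learning\\ from Noisy Feasibility Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization over an unknown convex set in $\R^d$ when the constraints can be measured only with noise and only at feasible points. We show that the dimension dependence of this problem is cubic. Let the Lipschitz constant, the radius and the noise level equal one, and ask for a feasible point that is as good as every point with safety margin $\epsilon$. For $\epsilon\geq d^{-3/2}$, the minimax number of queries is $\tilde\Theta(\min\{d^2/\epsilon^4,d^3/\epsilon^2\})$. For quadratic constraints, this formula holds for all small $\epsilon$. For general constraints and $\epsilon\leq d^{-6}$, the answer is $\tilde\Theta(1/\epsilon^3)$, which depends on the dimension only through logarithms. The cubic lower bound holds for a single ellipsoid and a known linear objective, on a class for which $\tO(d^2/\epsilon^2)$ unsafe queries suffice. Safety therefore costs a factor of $d$. The upper bounds allow any number of non-smooth convex constraints. They rest on a convex potential that detects a boundary of any steepness from feasible queries.
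\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\cD}f(x),\qquad \cD=\{x\in\R^d:\ g_1(x)\leq0,\ldots,g_m(x)\leq 0\},
\end{equation}
where the convex functions $g_i$ are unknown. A Noisy Feasibility Oracle (NFO) reports their values with additive noise. When a query is an experiment on a machine or a patient, it must itself be feasible. This is \emph{safe learning}.

For polytopes, Fereydounian et al.~\cite{src} report $\tO(d^2/\epsilon^2)$ NFO queries for a convex objective, improving the $\tO(d^3/\epsilon^2)$ of \cite{scl}. Both works let queries leave $\cD$ by a distance $r_0$. For smooth convex constraints and feasible queries, Usmanova et al.~\cite{lb} obtain $\tO(d^2/\epsilon^6)$, and point out that no lower bound specific to safe learning had been proposed. This leaves a basic question:
\begin{quote}
\it How many noisy measurements does safe learning need, and how many of them are due to safety?
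\end{quote}

\begin{table}[t]
\centering\small
\caption{NFO complexity for convex objectives. The margin is the slack of the initial point. In the last three rows, the benchmark is the best point with slack $\epsilon$.}
\label{table}
\begin{tabular}{@{}lllll@{}}
\toprule
Ref. & Constraints & Margin & Queries & Complexity\\
\midrule
\cite{src} & linear & fixed & near $\cD$ & $\tO(d^2/\epsilon^2)$\\
\cite{lb} & smooth convex & fixed & in $\cD$ & $\tO(d^2/\epsilon^6)$\\
This paper & convex & fixed & in $\cD$ & $\tO(d^3/\epsilon^2)$\\
This paper & convex & $\epsilon\geq d^{-3/2}$ & in $\cD$ & $\tilde\Theta(\min\{d^2/\epsilon^4,d^3/\epsilon^2\})$\\
This paper & convex & $\epsilon\leq d^{-6}$ & in $\cD$ & $\tilde\Theta(1/\epsilon^3)$\\
This paper & quadratic & any small $\epsilon$ & in $\cD$ & $\tilde\Theta(\min\{d^2/\epsilon^4,d^3/\epsilon^2\})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
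We prove that every safe algorithm needs $\tilde\Omega(\min\{d^2/\epsilon^4,d^3/\epsilon^2\}+1/\epsilon^3)$ queries. We then give the Safe Cone Method (SCM), which matches this bound up to logarithms for $\epsilon\geq d^{-3/2}$ and for $\epsilon\leq d^{-6}$. Between these ranges a gap of at most a factor $d$ remains. For quadratic constraints the term $1/\epsilon^3$ is absent and there is no gap; see Table~\ref{table}. We also find how the complexity for quadratic constraints rises from $d^2$ to $d^3$ as the allowance $r_0$ shrinks to zero.

\paragraph{Related Work.}
Other safe methods for nonlinear convex constraints use noisy gradients \cite{pd} or exact values \cite{guo,multi}. Without the safety requirement, $\mathcal O(d^2/\epsilon^4)$ noisy values suffice to minimize a Lipschitz convex function \cite{fkm}, and so do $\tO(d^3/\epsilon^2)$ \cite{lg}. The corresponding $d^{3/2}\sqrt T$ regret is attainable even for adversarial losses \cite{bjlr}. The classical lower bound is $\Omega(d^2/\epsilon^2)$ \cite{shamir}.

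The closest work is by Rajaraman and Han~\cite{rh}, who raise this lower bound to $\Omega(\min\{d^2/\epsilon^4,d^{5/2}/\epsilon^2\})$. They hide the optimum in a thin tube around a random subspace and track Fisher information. We borrow both ideas. Their bound stops at $d^{5/2}$ because queries far from the tube reveal it cheaply. We make the tube the safety constraint, and we use a one-step argument of van Trees type \cite{gl}.

SCM uses several known tools: smoothing by mixing a point with a random sample \cite{ble,lg}, cuts at radial projections \cite{mh}, rescaled perceptrons \cite{dv}, anytime averaging \cite{cut}, and multilevel debiasing \cite{bg}. Adapting a Gaussian sampling distribution is also central to \cite{lg}, but there the samples are unrestricted. To our knowledge, the cone potential and the safe reshaping step below are new.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\pi_S$ for the projection on $S$. The vector $Z$ is standard Gaussian, and $C$ denotes universal constants. A tilde hides powers of logarithms of the problem parameters and of the inverse failure probability $1/\delta$.

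\section{Problem Formulation}\label{PF}

Let $g=\max_i g_i$. For $\tau>0$, let $\cD_\tau=\{g\leq-\tau\}$, which extends the shrunk polytope of \cite{src}.

\begin{assumption}\label{af}
The objective is $f(x)=\ip{w,x}$ for a known unit vector $w$.
\end{assumption}

\begin{assumption}\label{ag}
Each $g_i:\R^d\to\R$ is convex, and is $L$-Lipschitz on $\cD$. A point $x_0\in\cD_\tau$ is given, and $\cD$ lies within distance $\Lambda$ of $x_0$.
\end{assumption}

\begin{assumption}\label{an}
A query at $x$ returns $(g_i(x))_{i\leq m}+\xi$. The noise $\xi$ is drawn afresh from a law that depends only on $x$. Its coordinates have mean zero and are $\sigma$-sub-Gaussian, with $\sigma\geq\tau$.
\end{assumption}

The algorithm knows $L,\Lambda,\sigma,\tau$. We call $\kappa=L\Lambda/\tau\geq1$ the condition number, and let $x^*$ minimize $f$ over $\cD_\tau$. A run with output $\hat x$ \emph{succeeds} if
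\begin{enumerate}
\item[i)] every query is within distance $r_0$ of $\cD$, where $r_0=0$ unless stated otherwise;
\item[ii)] $\hat x\in\cD$;
\item[iii)] $f(\hat x)\leq f(x^*)$.
\end{enumerate}
Competing with points whose safety can be resolved at accuracy $\tau$ is in the spirit of \cite{sui}. If $g(x_0)\leq-\beta\leq-\tau$, convexity gives $f(x^*)\leq\min_{\cD}f+\tau\Lambda/\beta$, so success implies the usual guarantee.

Assumption~\ref{af} loses no generality. For an unknown convex $L$-Lipschitz objective $F$ with noisy values, add a variable $t$, the constraint $F(x)-Lt\leq0$ and an upper bound on $t$, and minimize $t$. This changes $\kappa$ by a constant factor and gives $F(\hat x)\leq\min_{\cD_\tau}F+\tau$.

\section{Algorithm}\label{Alg}

Choose units in which $x_0=0$ and $\tau=L=1$, so that $\Lambda=\kappa$. Put $\phi_i=g_i+1$ and $\phi=g+1$. Then $\cD=\{\phi\leq1\}$ and $\cD_\tau=\{\phi\leq0\}$. For a large universal constant $C_0$, set
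\[
K=\lceil C_0\log(2dm\kappa\sigma/\delta)\rceil,\quad \Delta=K^{-3},\quad \gamma=K^{-6},\quad D=d/\gamma^4,\quad \eta=\gamma^4/D,\quad\omega=\gamma^2 .
\]
We have not optimized the logarithmic factors.

SCM keeps its best point $o$, a slowly increasing level $h$, and a Gaussian vector $\mu+AZ$ that almost always lies in $\{\phi\leq h\}$. It first reshapes this Gaussian until $x^*$ is not too many standard deviations from $o$. It then uses the Gaussian to improve $o$. All subroutines can read $o,h,\mu,A$.

\begin{algorithm}[t]
\caption{Safe Cone Method}\label{alg}
{\bf Input} radius $\rho\in[1,\kappa]$
\begin{algorithmic}[1]
\STATE $o\leftarrow0$, \ $h\leftarrow0$
\FOR{$K$ phases}
\STATE $(\mu,A)\leftarrow(o,I/D)$, \ $h\leftarrow h+3\Delta$
\STATE repeat $K$ times: $(\mu,A)\leftarrow\textsc{Reshape}(f(o))$, \ $h\leftarrow h+3\Delta$
\STATE call $\textsc{Descend}(f(o)-2^j,\,2D\kappa/\rho)$ for each integer $j\in[-3,\log_2\kappa]$
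\STATE $o\leftarrow$ the point of least $f$ among $o$ and these outputs, \ $h\leftarrow h+3\Delta$
\ENDFOR
\end{algorithmic}
{\bf Return} $o-w/2$
\end{algorithm}

\floatname{algorithm}{Subroutine}
\begin{algorithm}[t]
\caption{$\textsc{Reshape}(v)$}
\begin{algorithmic}[1]
\STATE let $x(c)=(\mu+o)/2+Ac$ and $\cC=\{c:\|c\|\leq D,\ f(x(c))\leq v\}$
\STATE pick any $c\in\cC$, \ $M\leftarrow\omega I$
\FOR{$T=\lceil D^2/\gamma^4\rceil$ rounds}
\STATE draw $Z$ and call $\textsc{Contact}(x(c+M^{-1}Z))$, up to $8K$ times, until a contact point $q$ is found
\STATE if all $8K$ probes were accepted, {\bf return} $\big(x(c),\,(K^2A^{-\top}M^2A^{-1}+(\tfrac{D}{4\rho})^2I)^{-1/2}\big)$
\STATE $a\leftarrow\frac1{4K}\times$ the average of $\lceil K^5\sigma^2d\rceil$ calls to $\textsc{ConeGradient}(q)$
\STATE if $\eta\ip{a,M^{-1}Z}<-1/2$, {\bf fail}
\STATE $c\leftarrow\pi_{\cC}(c-\gamma a/2)$, \ $M'\leftarrow M+\eta Za^\top$
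\STATE $M\leftarrow(M'^\top M'+\lambda I)^{1/2}$, with the least $\lambda\geq0$ that gives $\tr M^{-2}\leq d/\omega^2$
\ENDFOR
\STATE {\bf fail}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Descend}(v,D')$}
\begin{algorithmic}[1]
\STATE $N\leftarrow\lceil(\kappa+D'^2)/\gamma^3\rceil$, \ $\alpha\leftarrow2/N$, \ $\bar n\leftarrow d\sigma^2D'^2/(\gamma^3N)$, \ $\zeta\leftarrow4D'^2/(\gamma N)$
\STATE let $\cC=\{c:\|c\|\leq D',\ \|o+Ac\|\leq\kappa,\ f(o+Ac)\leq v\}$, \ pick any $c\in\cC$, \ $q\leftarrow\mu$
\FOR{$N$ steps}
\IF{an estimate of $\phi(q)$ exceeds $h+2\Delta$}
\STATE $q\leftarrow(q+\alpha\mu)/(1+\alpha)$ \hfill(retreat)
\ELSE
\STATE $q\leftarrow(q+\alpha(o+Ac))/(1+\alpha)$ \hfill(advance)
\STATE $a\leftarrow\frac1{\bar n}\times$ the sum of $\operatorname{Poisson}(\bar n)$ calls to $\textsc{ConeGradient}(q)$, \ $c\leftarrow\pi_{\cC}(c-\zeta a)$
\ENDIF
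\ENDFOR
\end{algorithmic}
{\bf Return} $q$
\end{algorithm}

The oracle is used in three ways. An \emph{estimate} at a feasible point averages $\tO(\sigma^2)$ queries there. It gives all $\phi_i$ to within $\gamma/17$, except with probability $e^{-K}$.

The routine $\textsc{Contact}(X)$ approaches a probe $X$ by feasible steps. It either \emph{accepts} $X$, in which case $\phi(X)\leq h+3\Delta$, or returns a \emph{contact point}
\begin{equation}\label{contact}
q\in[\mu,X],\qquad h+\Delta\leq\phi(q)\leq h+3\Delta .
\end{equation}
Appendix~\ref{AS} gives its implementation.

The routine $\textsc{ConeGradient}(q)$ draws $Z$ and $s=e^{-KU}$, with $U$ uniform on $[0,1]$. It queries only the point $x=(1-s)q+s(\mu+AZ)$. Let $\phi_h=\max\{\phi-h,0\}$, and let $e_j$ be the plug-in estimate of $\phi_h(x)$ from the average of $2^j$ fresh queries. The routine draws $J\geq1$ with $\PP\{J=j\}=2^{-j}$ and returns $K(1-s)\,\hat e\,Z$. Here $\hat e=e_0+2^J(e_J-e_{J-1})$ if $J\leq K$, and $\hat e=e_0$ otherwise.

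A subroutine whose set $\cC$ is empty returns nothing. A run of SCM is abandoned if line~4 fails or if it exhausts its query budget. We make $\lceil\log_2(2/\delta)\rceil$ independent runs and keep the output with the least $f$.

\section{Analysis}\label{A}

We outline the arguments and then state the theorems. Full proofs are in the appendices. The main difficulty is that $\phi$ may be flat almost up to the boundary and then rise steeply. A Gaussian that is safe to sample then sees nothing of the boundary. We therefore average $\phi$ over a cone, whose apex is a feasible point and whose base is the Gaussian.

\begin{definition}[Frame and Cone Potential]
A \emph{frame at level} $h\in[0,1/4]$ is a pair $(\mu,A)$ with $A$ invertible, $\|A\|\leq\kappa$ and $\PP\{\phi(\mu+AZ)>h\}\leq e^{-K}$. Its \emph{cone potential} is
\[
\Phi(q)=\int_0^1\E\,\phi_h\big((1-s)q+s(\mu+AZ)\big)\,ds ,
\]
where $\phi$ is extended outside $\cD$ as in Appendix~\ref{PN}.
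\end{definition}

\begin{lemma}\label{cone}
Let $\epsilon_0=\kappa\sqrt d\,e^{-K/2}$. The function $\Phi$ is convex and differentiable, and
\begin{equation}\label{coneineq}
0\leq\Phi(q)\leq\tfrac12\phi_h(q)+\epsilon_0,\qquad \ip{\nabla\Phi(q),q-\mu}\geq\tfrac12\phi_h(q)-\epsilon_0 .
\end{equation}
For $q\in\cD$, $\textsc{ConeGradient}(q)$ makes at most $2K$ queries in expectation, and they are feasible except with probability $e^{-K}$. Its output $a$ satisfies
\[
\|\E a-A^\top\nabla\Phi(q)\|\leq e^{-K/4},\qquad\|\E a\|\leq3K,\qquad\E\,aa^\top\preceq K^5\sigma^2I .
\]
\end{lemma}

\subsection{Safety Analysis}
A single point is certified by walking to it, at a cost proportional to the distance. A Gaussian is certified more cheaply. If logarithmically many of its samples lie in a convex set, then a slightly narrower Gaussian almost always lies in that set. The queries of \textsc{ConeGradient} are convex combinations of certified points, so they need no further check.

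\subsection{Convergence Analysis}
By \eqref{coneineq}, a contact point gives a noisy cut $a_t$ that separates the probe from $(\mu+x)/2$ whenever $\phi(x)\leq h$. \textsc{Reshape} spends this separation in two ways: it moves the center $c$, and it increases $\det M$. Both are limited, so the total separation is $\tO(d^2)$. Separation from two points also bounds the effect of the cut on their difference $y$. Since $\ip{Z,My}$ is of the order of $\|My\|$, the updates do little to $My$. Each call thus halves the length of $y$ measured in standard deviations, down to $\tO(d)$.

\textsc{Descend} moves along a path of total length $\mathcal O(\kappa)$. Each retreat lowers $\Phi$, and the advances raise it by no more than the regret of online gradient descent. Retreats are therefore rare.

\subsection{Main Result}

\begin{theorem}\label{lower}
There are universal constants $c_0,d_0>0$ with the following property. Let $d\geq d_0$, $\kappa\geq600$ and $0\leq r_0\leq\Lambda$. Suppose an algorithm succeeds with probability $2/3$ on every instance of Assumptions~\ref{af}--\ref{an} with one quadratic constraint and $\mathcal N(0,\sigma^2)$ noise. Then its worst-case number of queries is at least
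\[
c_0\,d^2\min\Big\{\kappa^2,\ \frac{\Lambda^2}{r_0^2},\ \frac d{\log d}\Big\}\frac{\sigma^2}{\tau^2}.
\]
If $r_0=0$ and the constraint may be any convex function, at least $c_0\kappa\sigma^2/\tau^2$ queries are also needed.
\end{theorem}

On the hard ellipsoids, every feasible point with Frank-Wolfe gap at most $\Lambda/150$ satisfies criterion iii). The first bound therefore also applies to the stationarity criterion of \cite{src}.

\begin{theorem}\label{upper}
Under Assumptions~\ref{af}--\ref{an}, with $r_0=0$, success with probability $1-\delta$ is achievable with
\[
\tO\Big(\min\big\{d^2\kappa^2,\ d^3+d^2\kappa^{2/3}+\kappa\big\}\frac{\sigma^2}{\tau^2}\Big)
\]
queries.
\end{theorem}

The minimax complexity is thus $\tilde\Theta(d^2\min\{\kappa^2,d\}\sigma^2/\tau^2)$ for $600\leq\kappa\leq d^{3/2}$, and $\tilde\Theta(\kappa\sigma^2/\tau^2)$ for $\kappa\geq d^6$. The terms $d^2\kappa^{2/3}$ and $\kappa$ come from walking, which is cheaper in two common cases.

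\begin{theorem}\label{special}
In the setting of Theorem~\ref{upper}, if $g(x_0)\leq-\beta$ for a known $\beta\geq\tau$, then $\tO((d^3+d^2L\Lambda/\beta)\sigma^2/\tau^2)$ queries suffice. If all $g_i$ are quadratic, then $\tO(d^3\sigma^2/\tau^2)$ queries suffice.
\end{theorem}

For quadratic constraints, the complexity is therefore $\tilde\Theta(d^2\min\{\kappa^2,d\}\sigma^2/\tau^2)$ for every $\kappa\geq600$. The last theorem isolates the cost of safety.

\begin{theorem}\label{price}
For quadratic constraints, $600\leq\kappa\leq\sqrt d$ and $0\leq r_0\leq\Lambda$, the minimax complexity is $\tilde\Theta\big(d^2\min\{\kappa^2,\Lambda^2/r_0^2\}\,\sigma^2/\tau^2\big)$.
\end{theorem}

At $\kappa=\sqrt d$, the same class of problems has dimension dependence $d^2$ when $r_0=\Lambda$, and $d^3$ when $r_0=0$.

\section*{Conclusion}
Safe convex learning from noisy values has cubic dimension dependence, and for ellipsoids one factor of $d$ is due to safety. We leave two questions open. For general constraints with $d^{3/2}<\kappa<d^6$, our bounds differ by up to a factor of $d$. Also, our hard instances have initial margin $\tau$, so we do not show that the first bound of Theorem~\ref{special} is tight when $\tau\ll\beta$.

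\appendix

\section{Problem Normalization}\label{PN}
We use the units of Section~\ref{Alg}. In the analysis of SCM, replace $g_i(x)$ by $\min_{y\in\cD}\{g_i(y)+\|x-y\|\}$. This function is convex, is $1$-Lipschitz on $\R^d$, and equals $g_i$ on $\cD$. The new maximum is negative at $0$ and zero on $\partial\cD$, so it is positive outside $\cD$. A run is unchanged until its first infeasible query.

We take $C_0$ large. Then $K$ exceeds any given constant. Moreover, $e^{-K/4}$ times any fixed polynomial in $d,m,\kappa,\sigma,K,1/\delta$ is as small as we wish. We call such quantities \emph{negligible}.

We use the following standard bound \cite{zin}. Let $\cC$ be closed, convex and contained in a ball of radius $D'$, and let $c_1\in\cC$ and $c_{t+1}=\pi_{\cC}(c_t-\zeta a_t)$. Then
\begin{equation}\label{ogd}
\sum_t\ip{a_t,c_t-y}\leq\frac{2D'^2}\zeta+\frac\zeta2\sum_t\|a_t\|^2\qquad\text{for all }y\in\cC .
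\end{equation}

\section{Proof of Lemma~\ref{cone}}
With positive probability both points $\mu\pm AZ$ lie in $\{\phi\leq h\}$, so $\phi(\mu)\leq h$. By Cauchy--Schwarz, $\E\phi_h(\mu+AZ)\leq\epsilon_0$. The function $\Phi$ is an average of Gaussian convolutions of a convex Lipschitz function, so it is convex and differentiable. Convexity of $\phi_h$ gives the first part of \eqref{coneineq}.

Write $x_s=(1-s)q+s(\mu+AZ)$ and $u(s)=\E\phi_h(x_s)$. For fixed $x$, the function $t\mapsto\E\phi_h(x+tAZ)$ is even and convex. Hence $\E\ip{\nabla\phi_h(x_s),AZ}\geq0$, and so $u'(s)\geq-\E\ip{\nabla\phi_h(x_s),q-\mu}$. It follows that
\[
\ip{\nabla\Phi(q),q-\mu}=\int_0^1(1-s)\,\E\ip{\nabla\phi_h(x_s),q-\mu}\,ds\geq-\int_0^1(1-s)u'(s)\,ds=\phi_h(q)-\Phi(q).
\]
This gives the second part of \eqref{coneineq}.

Now let $q\in\cD$. The query point is feasible whenever $\mu+AZ$ is. The expected number of queries is $1+3K/2$. Given $x=x_s$, the sub-Gaussian maximal inequality yields $\E(e_j-\phi_h(x))^2\leq CK\sigma^22^{-j}$. The mean of $\hat e$ telescopes to $\E e_K$, so
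\[
|\E[\hat e\mid x]-\phi_h(x)|\leq C\sigma\sqrt K\,2^{-K/2},\qquad \E[\hat e^2\mid x]\leq4\phi_h(x)^2+CK^2\sigma^2 .
\]
We have $\phi_h(x_s)\leq1$ except with probability $e^{-K}$, and $\phi_h(x_s)\leq1+\kappa\|Z\|$ always. The bounds on $\|\E a\|$ and $\E aa^\top$ follow. Finally, $s$ has density $1/(Ks)$ on $[e^{-K},1]$, and Gaussian integration by parts gives $\E[\phi_h(x_s)Z]=sA^\top\E\nabla\phi_h(x_s)$. Therefore
\[
\|\E a-A^\top\nabla\Phi(q)\|\leq\kappa e^{-K}+C\sigma K^{3/2}2^{-K/2}\leq e^{-K/4}.\qquad\square
\]

\section{Safety Analysis}\label{AS}

\subsection{Certifying Points}
In this subsection all estimates are assumed accurate. A \emph{test} of $x$ either accepts, which guarantees $\phi(x)\leq h+2\Delta+\gamma$, or rejects, which guarantees $\phi(x)\geq h+2\Delta-\gamma$.

\begin{lemma}\label{test}
Any $x\in\R^d$ can be tested using estimates at feasible points only. The number of estimates can be taken to be
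(a) $\mathcal O(1+\|x-p\|)$, given a point $p$ with $\phi(p)\leq1/3$;
(b) $\mathcal O(K\kappa/\beta)$, if $g(0)\leq-\beta$;
(c) $\mathcal O(K)$, if all $g_i$ are quadratic.
\end{lemma}
\begin{proof}
(a) Walk from $p$ towards $x$, and let $e$ be the estimate of $\phi$ at the current point. If $e>1/2$, reject. This is correct because $\phi$ has increased along the segment, and so continues to increase by convexity. If the current point is $x$, compare $e$ with $h+2\Delta$. Otherwise advance by $1-e-\gamma\geq1/4$, or to $x$ if it is closer. The new point is feasible by the Lipschitz bound.

(b) Use the same walk from $p=0$, and let the ray leave $\cD$ at distance $t^*\leq\kappa$. At distance $t$, a full step has length at least $-g/2\geq\beta(t^*-t)/(2\kappa)$, by convexity. Thus $t^*-t$ contracts by a factor $1-\beta/(2\kappa)$ per step. No full step is possible once $t^*-t<1/4$.

(c) Start on the ray from $0$ to $x$ with $t=1/2$. By Lagrange interpolation, estimates at distances $0,t/2,t$ give each original quadratic to within $\gamma$ on $[0,2t]$. If $\|x\|\leq2t$, decide from these values. Otherwise reject if the interpolated $\phi$ exceeds $1/2$ at $2t$, and double $t$ if it does not.
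\end{proof}

To implement $\textsc{Contact}(X)$, test $X$. If any point of $[\mu,X]$ is rejected, bisect between $\mu$ and that point until the endpoints are within $\gamma$. The inner endpoint satisfies \eqref{contact}.

\subsection{Certifying Frames}
\begin{lemma}\label{cert}
If $B$ is invertible, $\PP\{\phi(\mu+BZ)\leq h\}\geq7/8$ and $AA^\top\preceq BB^\top/K^2$, then $\PP\{\phi(\mu+AZ)>h\}\leq e^{-K}$.
\end{lemma}
\begin{proof}
The symmetric convex set $S=\{z:\phi(\mu\pm Bz)\leq h\}$ has Gaussian measure at least $3/4$. It contains the unit ball, since otherwise it would lie in a slab of measure below $0.69$. Thus $KS$ contains the $(K-1)$-neighborhood of $S$, and Gaussian isoperimetry gives $\PP\{Z/K\notin S\}\leq e^{-(K-1)^2/2}\leq e^{-K}$. The vector $B^{-1}AZ$ has smaller covariance than $Z/K$, so Anderson's inequality gives the same bound for it.
\end{proof}

\subsection{Final Safety Results}
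We call each of the following an \emph{accident}:
\begin{enumerate}
\item An estimate is inaccurate.
\item \textsc{Reshape} accepts $8K$ probes in one round although $\PP\{\phi(x(c+M^{-1}Z))\leq h+3\Delta\}<7/8$.
\item A draw in \textsc{Reshape} violates one of
\begin{equation}\label{typ}
\|Z\|\leq K\sqrt d,\qquad\|M^{-1}Z\|\leq K\sqrt d/\omega,\qquad|\ip{Z,My}|\leq K\|My\|,
\end{equation}
where $y$ is one vector that the analysis fixes before the call.
\item \textsc{ConeGradient}, called with a valid frame and $q\in\cD$, queries an infeasible point.
\end{enumerate}

\begin{proposition}\label{safe}
With any query budget polynomial in $d,\kappa,\sigma,K$, no accident occurs in any run with probability at least $1-\delta/2$. In that case every frame is valid, $\phi(o)\leq h\leq1/4$ throughout, and all queries and outputs lie in $\cD$.
\end{proposition}
\begin{proof}
Each opportunity for an accident has conditional probability at most $e^{-K}$, so a union bound gives the first claim. The level never exceeds $3\Delta K(K+2)\leq1/4$. The rest follows by induction. Line~3 of SCM gives a frame because $\|Z\|/D\leq\Delta$ except with probability $e^{-K}$. By Lemma~\ref{cert}, \textsc{Reshape} returns a frame at level $h+3\Delta$.

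A step of \textsc{Descend} has length at most $2\kappa\alpha\leq\gamma$. An advance therefore ends at a point with $\phi\leq h+3\Delta$, and a retreat preserves this bound by convexity. Finally, $\phi(o-w/2)\leq3/4$.
\end{proof}

In all expectations below, we stop the algorithm at the first accident of types 1--3. Within a round or step, such an accident is determined before the calls to \textsc{ConeGradient}. Stopping therefore does not bias those calls.

\begin{lemma}\label{walk}
For general convex constraints, all calls to \textsc{Contact} within one call to \textsc{Reshape} can be served by $\tO(d^2+d^{3/2}\rho)$ estimates in expectation.
\end{lemma}
\begin{proof}
Every frame has $\|A\|\leq4\rho/D$. Induction gives $\|\mu-o\|\leq8\rho$, so every probe has $\|X-\mu\|\leq12\rho$. Split the rounds into windows of $H=\lceil\sqrt d\,\rceil$ rounds. The cuts satisfy $\E\|a\|^2\leq1$ by Lemma~\ref{cone}. With \eqref{typ}, this shows that the diameter $\chi$ of the probes in a window satisfies
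\[
\E\chi\leq\|A\|\,(H+2K\sqrt d/\omega)=\tO(\rho/\sqrt d).
\]

Within a window, store points $p_0=\mu,p_1,\ldots,p_k$. Each $p_j$ with $j\geq1$ is an accepted point $\mu+(j/H)(X'-\mu)$, for some probe $X'$ of that window. Given a new probe $X$, test $\mu+(j/H)(X-\mu)$ for $j=k+1,\ldots,H$. Store the accepted points, and switch to bisection at the first rejection. If $k=H$ already, test $X$ itself and bisect if it is rejected.

Each tested point is within $\chi+12\rho/H$ of a stored point, from which Lemma~\ref{test}(a) applies. A window uses $\mathcal O(KH)$ tests, and there are $\tO(d^2/H)$ windows.
\end{proof}

\section{Convergence Analysis}\label{AC}

In \textsc{Reshape}, call $y$ \emph{admissible} if $y\in\cC$ and $\phi(o+2Ay)\leq h$. Note that $x(y)$ is the midpoint of $\mu$ and $o+2Ay$.

\begin{proposition}\label{reshape}
Let $(\mu,A)$ be a frame at level $h$. Barring accidents, the following hold.
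\begin{enumerate}
\item[(a)] If an admissible point exists, $\textsc{Reshape}(v)$ fails with probability at most $2\gamma$. Any returned center $\mu'$ has $f(\mu')\leq v$.
\item[(b)] Let $0$ and $y$ be admissible, and let $u=2Ay$ have norm at most $2\rho$. Then, except with probability $3\gamma$, the call returns a matrix $A'$ with $\|A'^{-1}u\|\leq D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t=1,\ldots,N$ index the rounds that compute a cut $a_t$, and put $b_t=M_t^{-1}Z_t$. Let $\E_t$ condition on everything before the calls that produce $a_t$, including $Z_t$. By Lemma~\ref{cone},
\begin{equation}\label{mom}
\E_t\|a_t\|^2\leq1,\qquad\operatorname{Cov}_t(a_t)\preceq I/d .
\end{equation}

\emph{Separation.} Let $y$ be admissible and $x=o+2Ay$. For the probe $X$ and its contact point $q$,
\[
X-x(y)=(X-q)+\tfrac12(q-\mu)+\tfrac12(q-x).
\]
The vector $X-q$ is a non-negative multiple of $q-\mu$. Also $\ip{\nabla\Phi(q),q-x}\geq\Phi(q)-\Phi(x)\geq-\epsilon_0$. So \eqref{contact} and \eqref{coneineq} give $\ip{\nabla\Phi(q),X-x(y)}\geq\Delta/4-\epsilon_0$. Since $\|c_t+b_t-y\|\leq3D$, the bias of $a_t$ is negligible, and
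\begin{equation}\label{slack}
s_t(y):=\E_t\ip{a_t,c_t+b_t-y}\geq\Delta/(20K)\geq\gamma .
\end{equation}

\emph{The determinant.} Put $\iota_t=\eta\ip{a_t,b_t}$. The rank-one update multiplies $\det M$ by $1+\iota_t$, and $\log(1+\iota_t)\geq\iota_t-\iota_t^2$ for $\iota_t\geq-1/2$. Line~9 then raises $\log\det M$ by
\[
\frac12\int_0^{\lambda_t}\tr(M'^\top M'+\lambda I)^{-1}d\lambda\geq\frac{\lambda_td}{2\omega^2}.
\]
If line~7 fails, we leave $M$ unchanged and put $\lambda_t=0$; in that case $\iota_t-\iota_t^2<0$. Since $\lambda_t\leq\omega^2$, a round raises $\|M\|$ by at most $\eta K\sqrt d\,\|a_t\|+\omega$. The final matrix therefore has $\E\|M\|\leq T$. By Jensen's inequality,
\[
\E\sum_t\Big(\iota_t-\iota_t^2+\frac{\lambda_td}{2\omega^2}\Big)\leq d\log(T/\omega)\leq dK .
\]
By \eqref{typ} and \eqref{mom}, $\E_t\iota_t^2\leq\eta^2K^2d/\omega^2\leq\eta\gamma/4$. Divide the last display by $\eta$, and add \eqref{ogd} with $\zeta=\gamma/2$. With $Q=5D^2/\gamma$, this gives
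\[
\E\sum_ts_t(y)+\frac d{2\eta\omega^2}\,\E\sum_t\lambda_t\leq\frac{dK}\eta+\frac{4D^2}\gamma+\frac\gamma2\E N\leq Q+\frac\gamma2\E N .
\]
Together with \eqref{slack}, we obtain
\begin{equation}\label{budget}
\E\sum_ts_t(y)\leq2Q,\qquad\E N\leq\frac{2Q}\gamma,\qquad\E\sum_t\lambda_t\leq\frac{2\eta\omega^2Q}d .
\end{equation}

\emph{Part (a).} By Markov's inequality, all $T$ rounds are used with probability at most $10\gamma^2$. In each round, $|\E_t\iota_t|\leq1/4$ and $\operatorname{Var}_t(\iota_t)\leq\eta^2K^2/\omega^2$. By Chebyshev's inequality, line~7 fails with total probability at most $16\eta^2K^2\omega^{-2}\,\E N\leq160K^2\gamma^2\leq\gamma$. The bound on $f(\mu')$ holds because $c\in\cC$.

\emph{Part (b).} Each update satisfies
\[
\|M_{t+1}y\|^2=\|M_ty\|^2+2\eta\ip{a_t,y}\ip{Z_t,M_ty}+\eta^2\ip{a_t,y}^2\|Z_t\|^2+\lambda_t\|y\|^2 .
\]
For this computation, apply the rank-one update also in a round that fails. Since $s_t(0)$ and $s_t(y)$ are both positive,
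\[
|\E_t\ip{a_t,y}|=|s_t(0)-s_t(y)|\leq s_t(0)+s_t(y).
\]
By \eqref{mom}, $\E_t\ip{a_t,y}^2\leq D\,|\E_t\ip{a_t,y}|+D^2/d$. Stop when $\|My\|$ first exceeds $D/(4K)$. By \eqref{typ} and \eqref{budget}, the stopped matrix satisfies
\begin{align*}
\E\|My\|^2&\leq\omega^2D^2+(2\eta KD+\eta^2K^2dD)\,4Q+\eta^2K^2D^2\,\frac{2Q}\gamma+\frac{2\eta\omega^2QD^2}d\\
&\leq D^2\big(\gamma^4+60K\gamma^3+10K^2\gamma^6+10\gamma^3\big)\leq\gamma^2D^2 .
\end{align*}
The threshold is thus exceeded with probability at most $16K^2\gamma^2\leq\gamma$. Otherwise the returned matrix has
\[
\|A'^{-1}u\|^2=4K^2\|My\|^2+\Big(\frac D{4\rho}\Big)^2\|u\|^2\leq D^2/2.\qedhere
\]
\end{proof}

\begin{proposition}\label{descend}
Let $(\mu,A)$ be a frame at level $h$, and let $D'$ be polynomial in $d,\kappa,K$. Then $\textsc{Descend}(v,D')$ makes $\tO((\kappa+dD'^2)\sigma^2)$ queries in expectation. Suppose also that $f(\mu)\leq f(o)$, $f(x^*)\leq v\leq f(o)$ and $\|A^{-1}(x^*-o)\|\leq D'$. Barring accidents, the output has $f(q)\leq(f(o)+v)/2$, except with probability $32K^{-3}$.
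\end{proposition}
\begin{proof}
The routine makes $N$ estimates, and at most $N\bar n$ calls to \textsc{ConeGradient} in expectation. This gives the query bound.

Let $y=A^{-1}(x^*-o)\in\cC$. By convexity, $\Phi(q_t)-\Phi(q_{t-1})\leq\ip{\nabla\Phi(q_t),q_t-q_{t-1}}$. In a retreat, $q_t-q_{t-1}=\alpha(\mu-q_t)$ and $\phi_h(q_t)\geq\Delta$. By \eqref{coneineq}, the change in $\Phi$ is at most $\alpha(\epsilon_0-\Delta/2)$. In an advance, $q_t-q_{t-1}=\alpha A(c_t-y)+\alpha(x^*-q_t)$. Since $\Phi(x^*)\leq\epsilon_0$ and $\Phi\geq0$, the change is at most $\alpha\ip{A^\top\nabla\Phi(q_t),c_t-y}+\alpha\epsilon_0$.

By Lemma~\ref{cone}, $a_t$ has negligible bias and second moment at most $9K^2+K^5\sigma^2d/\bar n$. Summing \eqref{ogd} over the advances gives
\[
\E\sum_t\ip{a_t,c_t-y}\leq\gamma N/2+2\gamma^2N(9K^2+K^5)\leq\gamma N .
\]
Now sum the changes in $\Phi$, using $\Phi(\mu)\leq\epsilon_0$ and $\Phi\geq0$. The number $N_r$ of retreats satisfies $(\Delta/2)\,\E N_r\leq2\gamma N$. Hence $N_r\leq N/8$ except with probability $32\gamma/\Delta$.

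The output is a convex combination of $\mu$ and points with $f\leq v$. When $N_r\leq N/8$, the weight on $\mu$ is at most $(1+\alpha)^{-N}+\alpha N_r\leq1/2$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The instances.} Scale space so that $x_0=0$ and $\Lambda=23$. Let $n=\lfloor(d-1)/2\rfloor$ and
\[
R=\min\{\kappa/600,\ \Lambda/r_0,\ \sqrt{n/\log n}\,\}\geq1 .
\]
Write $x=(p,q,s)\in\R^n\times\R^n\times\R^{d-2n}$, and let $f(x)=-s_1$. Draw $\theta\sim\mathcal N(0,4I/n)$. Independently draw $W=G/\sqrt n$, where $G$ is an $n\times n$ standard Gaussian matrix. Define
\begin{equation}\label{hard}
g(x)=\tau\big(R^2\|Wp-q\|^2+\|p\|^2-2\ip{\theta,p}+\|s\|^2-1\big).
\end{equation}
Then $g(0)=-\tau$, and $\cD$ is the ellipsoid $R^2\|Wp-q\|^2+\|p-\theta\|^2+\|s\|^2\leq1+\|\theta\|^2$.

The event $\mathcal G=\{\|W\|\leq3,\ \|\theta\|^2\leq8\}$ has probability at least $1/2$ for large $n$. On $\mathcal G$, every point of $\cD$ satisfies
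\[
\|Wp-q\|\leq3/R,\qquad\|p\|\leq6,\qquad\|x\|\leq23,\qquad\|\nabla g(x)\|\leq26\tau R\leq L .
\]
So Assumption~\ref{ag} holds. The set $\cD_\tau$ contains $(\theta,W\theta,\|\theta\|e_1)$. Hence, on $\mathcal G$, success implies $\|\hat p-\theta\|\leq1$. Since $r_0\leq23/R$, it also implies that every query has $\|p_t\|\leq29$, and that the event
\[
\mathcal E=\{\|Wp_t-q_t\|<100/R\text{ for all }t\}
\]
occurs.

We make two changes that do not affect successful runs on $\mathcal G$. First, replace any query with $\|p_t\|>29$ by the origin. Second, let $\psi$ be the projection on the ball of radius $100/R$ in $\R^n$. In \eqref{hard}, replace $\|z\|^2$, where $z=Wp-q$, by the function that vanishes at $0$ and has gradient $2\psi(z)$.

Suppose the algorithm makes $N\leq c_1n^2R^2\sigma^2/\tau^2$ queries, for a small constant $c_1$. It suffices to show that $\PP\{\mathcal E,\ \|\hat p-\theta\|\leq1\}<1/3$.

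\emph{Learning $\theta$ needs large queries in many directions.} Let
\[
\nu=\frac{16\tau^2}{n\sigma^2},\qquad V_t=I+\nu\sum_{j\leq t}p_jp_j^\top,\qquad V=V_N .
\]
Note that $\nu N\leq16c_1nR^2$. The transcript consists of the algorithm's random seed and the observations. The observations are affine in $\theta$. So, given $G$ and the transcript, $\theta$ is Gaussian with covariance $4V^{-1}/n$. If $\tr V^{-1}\geq n/2$, its squared distance from its mean has expectation at least $2$ and variance at most $32/n$. The inequalities of Anderson and Chebyshev give
\begin{equation}\label{theta}
\PP\{\tr V^{-1}\geq n/2,\ \|\hat p-\theta\|\leq1\}\leq32/n .
\end{equation}

\emph{The score of $G$.} Let $\xi_t$ be the standardized noise of query $t$. The gradient in $G$ of the joint log-density of $G$, $\theta$ and the observations is $S=S_N$, where
\[
S_t=-G+\frac{R^2\sqrt\nu}2\sum_{j\leq t}\xi_j\psi_jp_j^\top,\qquad\psi_j=\psi(Wp_j-q_j).
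\]
The variable $\xi_t$ is independent of $(S_{t-1},V_t,\psi_t,p_t)$, and $V_t\succeq V_{t-1}$. Therefore
\[
\E\|S_tV_t^{-1/2}\|_F^2\leq\E\|S_{t-1}V_{t-1}^{-1/2}\|_F^2+2500R^2\,\E[\nu p_t^\top V_t^{-1}p_t].
\]
We have $\nu p_t^\top V_t^{-1}p_t\leq\log\det V_t-\log\det V_{t-1}$ and $\log\det V\leq n\log(1+29^2\nu N)\leq Cn\log n$. Hence
\begin{equation}\label{score}
\E\|SV^{-1/2}\|_F^2\leq n^2+CR^2n\log n\leq Cn^2 .
\end{equation}

\emph{Safe queries are large in few directions.} For a fixed transcript, consider the matrix field
\[
\Psi(G)=\nu\sum_t\psi(Wp_t-q_t)\,p_t^\top V^{-1}.
\]
It is bounded and Lipschitz in $G$. The matrix with rows $\sqrt\nu\,p_t^\top V^{-1/2}$ has norm at most one, so
\[
\|\Psi V^{1/2}\|_F^2\leq\nu\sum_t\|\psi_t\|^2\leq10^4\nu N/R^2\leq Cc_1n .
\]
The divergence of $\psi$ is non-negative, and equals $n$ inside the ball. Thus
\[
\operatorname{div}\Psi=\frac\nu{\sqrt n}\sum_t(\operatorname{div}\psi)(Wp_t-q_t)\,p_t^\top V^{-1}p_t\geq\sqrt n\,\mathbf 1_{\mathcal E}\tr(I-V^{-1}).
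\]
Integration by parts in $G$, Cauchy--Schwarz and \eqref{score} give
\[
\E\operatorname{div}\Psi=-\E\ip{\Psi V^{1/2},SV^{-1/2}}\leq C\sqrt{c_1}\,n^{3/2}.
\]
By Markov's inequality, $\PP\{\mathcal E,\ \tr V^{-1}<n/2\}\leq C\sqrt{c_1}$. Adding \eqref{theta} proves the first bound, for $c_1$ small and $n$ large.

\emph{The second bound.} Take $\tau=L=1$ and $k_0=\lfloor\kappa\rfloor-1$. For integers $0\leq k\leq k_0$, consider the constraint $g^{(k)}(x)=\max\{-1,\|x\|-k-1\}$. Fix $k\leq k_0-2$, and consider the event that some query or the output has norm above $k+1$. It has probability at least $2/3$ under $g^{(k_0)}$, and at most $1/3$ under $g^{(k)}$.

Stop the run as soon as such a point is chosen. Until then, the two oracles differ only on the shell $k<\|x\|\leq k+1$, and by at most one. Let $N_k$ be the expected number of queries in this shell under $g^{(k_0)}$. The stopped transcripts have Kullback--Leibler divergence at most $N_k/(2\sigma^2)$. Pinsker's inequality gives $N_k\geq4\sigma^2/9$. Summing over the disjoint shells completes the proof.
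\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Safety follows from Proposition~\ref{safe}. Consider a phase of SCM and let $\Gamma=f(o)-f(x^*)$. Throughout the phase, $f(\mu)\leq f(o)$ and $\phi(o)\leq h$. So $0$ is admissible in every call in line~4, and Proposition~\ref{reshape}(a) applies.

Suppose $\Gamma>1/2$, and put $u_j=2^{j-K}(\rho/\kappa)(x^*-o)$ for $0\leq j\leq K$. We claim that $\|A^{-1}u_j\|\leq2D$ after $j$ calls. This holds for $j=0$ because $2^{-K}\rho\leq1$. If it holds for $j$, then $A^{-1}u_j/2$ is admissible, since $o+u_j\in[o,x^*]$. Also $\|u_j\|\leq2\rho$. Proposition~\ref{reshape}(b) then gives the claim for $j+1$. After line~4 we therefore have $\|A^{-1}(x^*-o)\|\leq2D\kappa/\rho$.

One value of $j$ in line~5 has $\Gamma/4\leq2^j\leq\Gamma/2$. For this value, Proposition~\ref{descend} lowers $f(o)$ by at least $\Gamma/8$. Initially $\Gamma\leq\kappa$, and $\Gamma$ never increases. After $K$ phases $\Gamma\leq1/2$, so $f(o-w/2)\leq f(x^*)$. The exceptional probabilities in a run add up to at most $K(3K\gamma+32K^{-3})\leq1/4$.

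By Lemmas~\ref{cone} and \ref{walk} and Proposition~\ref{descend}, the expected number of queries in a run is
\[
\tO\big(\sigma^2(d^3+d^{3/2}\rho+\kappa+d^3\kappa^2/\rho^2)\big).
\]
Take $\rho=\min\{\kappa,\sqrt d\,\kappa^{2/3}\}$, and set the budget to four times this bound. Each run then succeeds, or has an accident, with probability at least $1/2$. The independent runs give the second term of the minimum.

For the first term, omit line~4. Use the frame $(o,\varrho I)$ with $\varrho=\Delta/(K\sqrt d)$, and call \textsc{Descend} with $D'=2\kappa/\varrho$. The same argument applies, with cost $\tO(\sigma^2d^2\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{special}]
Take $\rho=\kappa$. In line~5, replace each call to \textsc{Descend} by $\textsc{Reshape}(f(o)-2^j)$, and use only the center it returns, if any. For $\Gamma/4\leq2^j\leq\Gamma/2$, the point $A^{-1}(x^*-o)/2$ is admissible, because $f((\mu+x^*)/2)\leq f(o)-\Gamma/2$. By Proposition~\ref{reshape}(a), the phase lowers $f(o)$ by at least $\Gamma/4$. The rest of the previous argument is unchanged.

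A run now has $\tO(d^2)$ rounds. Each round uses $\mathcal O(K)$ tests and, in expectation, $\tO(d\sigma^2)$ further queries. Parts (b) and (c) of Lemma~\ref{test} give the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{price}]
The lower bound is Theorem~\ref{lower}. Use the units of Section~\ref{Alg}. For $r_0\leq1$, the upper bound is Theorem~\ref{upper}. For $1<r_0\leq\kappa$, we work with the original quadratics. Put $\varrho=r_0/(K\sqrt d)\leq1/K$, $D'=\kappa/\varrho$, $\mu=0$ and $h=0$.

Given a threshold $v$, start from any $c$ in $\cC=\{c:\|c\|\leq D',\ f(\varrho c)\leq v\}$. Call $\textsc{Contact}(\varrho c)$ using Lemma~\ref{test}(c), and stop if it accepts. Otherwise, one more estimate at the contact point $q$ finds an index $i$ with $\phi_i(q)\geq\Delta/2$. Let $Y^\pm$ be the noisy values of $g_i$ at $q\pm\varrho Z$. These points are within $r_0$ of $\cD$, except with negligible probability. Let $a$ be the average of $\lceil Kd\sigma^2\rceil$ copies of $(Y^+-Y^-)Z/2$. Update $c\leftarrow\pi_{\cC}(c-\gamma a/2)$ and repeat.

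Since $g_i$ is quadratic, $\E a=\varrho\nabla\phi_i(q)$ and $\E\|a\|^2\leq1$. By convexity, $\ip{\nabla\phi_i(q),q}\geq0$ and $\ip{\nabla\phi_i(q),q-x^*}\geq\Delta/2$. Hence $\E\ip{a,c-x^*/\varrho}\geq\gamma$. If $v\geq f(x^*)$, then \eqref{ogd} bounds the expected number of rounds by $6D'^2/\gamma^2$. We give up after $D'^2/\gamma^3$ rounds, or at once if $\cC$ is empty. For $v\geq f(x^*)$, this happens with probability at most $6\gamma$.

Bisection over $v\in[-\kappa,\kappa]$ now finds, with probability at least $1/2$, a point $o$ with $\phi(o)\leq3\Delta$ and $f(o)\leq f(x^*)+1/2$. We return $o-w/2$ and repeat as before. The cost is $\tO(dD'^2\sigma^2)=\tO(d^2\kappa^2\sigma^2/r_0^2)$, which is the claim in these units.
\end{proof}

\end{document}
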